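# Comparing Experiments in Discounted Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare controlled experiments when the state is fixed, discounting is geometric, and each decision always draws an independent signal from the same finite source. If information can be switched off, one experiment is better than another in all such problems exactly when each of its sources can reproduce one signal of the rival source, after a random delay with the same expected discount as one period. This ranking expands with patience. For a symmetric Bernoulli source, it reduces to two inequalities.

## 1 Introduction

A firm learns about a product only in the periods in which it sells it. It can install a feedback system that is frequent and noisy, or one that is rare and precise. Can one system be better whatever the firm's payoffs and prior? A system that is more informative in the sense of Blackwell (1951, 1953) certainly is. We ask what else can be ranked once the firm's discount factor is known.

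Renou and Venel (2024) supply the language for this question. In their model, decisions set *informational controls*, and controls determine the signals, so that payoffs can vary while the experiments stay fixed. They let the map from decisions to controls be random and change over time. Their criterion requires solving a fixed-point problem for each of a continuum of test kernels. We study the stationary case behind bandit models such as that of Rothschild (1974). All sets are finite, the discount factor is geometric with rate $\beta$, each decision always triggers the same control, and each control draws an independent signal from a fixed source.

Our main result replaces the garbling in Blackwell's theorem with a stopping rule. Say that a source $P$ *$\beta$-simulates* a source $Q$ if one can sample $P$ a random number $N$ of times, possibly zero, and then announce a report $\mathbf y$ such that
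$$\mathbb E_\theta\big[\beta^N\,\mathbf 1\{\mathbf y=y\}\big]=\beta\,Q(y|\theta)\qquad\text{for all }(y,\theta).$$
Theorem 1 states that an experiment with an uninformative control is more valuable than another if, and only if, it $\beta$-simulates the other control by control. The result holds at every fixed $\beta$ and needs no genericity or support assumption.

We then study this order. When $P$ is a symmetric Bernoulli source, two explicit inequalities describe everything it simulates (Theorem 2). For any two sources, simulation holds exactly when $\beta$ is at or above a threshold, possibly equal to one. The threshold is zero only under Blackwell sufficiency (Theorem 3). Finally, when $P$ has full support and distinguishes the states, Rényi divergences approximately describe what stopping rules can produce, and $\beta$ selects their orders (Theorem 4). This gives the exact exponential rate at which a precise report must become rare for $P$ to be better.

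Besides Renou and Venel (2024), the closest paper is Li and Liu (2026). They rank sources under sequential sampling as the budget grows, or as the sampling cost and the discount rate vanish, and generically obtain Kullback–Leibler dominance. We hold the discount factor fixed. Strict Kullback–Leibler dominance then does not suffice, however close $\beta$ is to one.

The restriction on control maps is essential. If they may be random or depend on the date, and both experiments can be switched off, only Blackwell's order survives (Proposition 1).

## 2 An Introductory Example

There are two states, $0$ and $1$. Some decisions are *active* and generate a signal. The others generate nothing. Under experiment $f$, the signal comes from a source $P$ that matches the state with probability $3/4$. Under experiment $g$, it comes from a source $Q$ that is blank with probability $3/4$ and otherwise matches the state with probability $9/10$.

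| | correct | wrong | blank |
|---|---|---|---|
| $P$ | $3/4$ | $1/4$ | $0$ |
| $Q$ | $9/40$ | $1/40$ | $3/4$ |

For no $t\ge 1$ are $t$ signals from $P$ sufficient for $t$ signals from $Q$, because their largest likelihood ratios are $3^t$ and $9^t$. Yet every decision-maker with $\beta=2/3$ weakly prefers $f$.

To see why, take a strategy for $g$. Whenever it prescribes an active decision, replace that period as follows. With probability $2/5$, skip the period and act as if a blank had been seen. With probability $3/5$, play the decision twice. If the two signals agree, treat their common value as the signal of $Q$, and otherwise record a blank. The discounted probabilities of a correct, wrong and blank record are
$$\tfrac35\cdot\tfrac49\cdot\tfrac9{16}=\tfrac23\cdot\tfrac9{40},\qquad \tfrac35\cdot\tfrac49\cdot\tfrac1{16}=\tfrac23\cdot\tfrac1{40},\qquad \tfrac25+\tfrac35\cdot\tfrac49\cdot\tfrac38=\tfrac23\cdot\tfrac34 .$$
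Each continuation therefore receives the same weight as under $g$. So does the active decision, since the weights sum to one. The payoff is unchanged in both states.

We will see that this way of rescaling time is the only way to dominate, and that no such construction exists here when $\beta<2/3$.

## 3 Formulation of the Problem

### 3.1 The Problem

The state $\theta$ is fixed and lies in a finite set $\Theta$ with $n\ge2$ elements. Products of vectors in $\mathbb R^\Theta$ are taken coordinate by coordinate, a dot denotes the inner product, and $\mathbf 1$ is the vector of ones.

**Sources.** A source is a map $P:\Theta\to\Delta(X)$ with $X$ finite. Write $p_x$ for the vector $(P(x|\theta))_\theta$. For a history $h=(x_1,\dots,x_t)$ of length $|h|=t$, put $p_h=p_{x_1}\cdots p_{x_t}$, with $p_\emptyset=\mathbf 1$. For $Q:\Theta\to\Delta(Y)$, define $q_y$ likewise. A source has *full support* if all its probabilities are positive. It is *regular* if, in addition, distinct states give distinct distributions.

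**Experiments.** Let $K$ be a finite set of controls. We compare two families of sources, $f=(P^k)_{k\in K}$ and $g=(Q^k)_{k\in K}$. A control is *idle* for $f$ if its source does not depend on the state.

**Bandit problems.** A bandit problem $(A,u,\kappa)$ consists of a finite set of decisions, a payoff function $u:A\times\Theta\to\mathbb R$, and a control map $\kappa:A\to K$. In period $t=1,2,\dots$, the decision-maker chooses $a_t$, possibly at random, as a function of past decisions and signals. Under $f$, he then observes a fresh draw from $P^{\kappa(a_t)}(\cdot|\theta)$, and nothing else. His payoff is $(1-\beta)\sum_t\beta^{t-1}u(a_t,\theta)$, where $\beta\in(0,1)$.

**Definition 1.** The experiment $f$ is *more valuable* than $g$ at $\beta$ if, in every bandit problem, every strategy under $g$ is matched by a strategy under $f$ whose expected payoff is at least as high in each state.

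This is the comparison of Renou and Venel (2024, Section 4.3), with memoryless kernels, no signal before the first decision, and deterministic, time-invariant control maps.

### 3.2 Comparisons without Controls: A Brief Review

Let $\mathcal C$ be the set of continuous, convex, positively homogeneous functions on $\mathbb R_+^\Theta$. These are the homogeneous extensions of continuous convex functions of beliefs. Put
$$P\varphi(z)=\sum_x\varphi(zp_x).$$
When $z$ is a prior, this is the expectation of $\varphi$ at the posterior.

The source $P$ is *sufficient* for $Q$ if $q_y=\sum_x\gamma(y|x)p_x$ for some garbling $\gamma:X\to\Delta(Y)$. By Blackwell's theorem, this holds if, and only if, $P\varphi\ge Q\varphi$ whenever $\varphi$ is the value function of a finite static problem.

With a single control, Renou and Venel (2024) and Whitmeyer and Williams (2024) show that $f$ is more valuable than $g$ exactly when the mixture $\sum_{t\ge0}(1-\beta)\beta^tP^{\otimes t}$ is sufficient for the corresponding mixture for $Q$. The former authors call this *$\delta$-sufficiency*.

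## 4 Comparison of Experiments in Bandit Problems

### 4.1 Bandit Problems: The Characterization

A *rule* for $P$ with reports in a finite set $B$ samples $P$ until a randomized stopping time $N\in\{0,1,\dots,\infty\}$. If it stops, it announces a report $\mathbf b\in B$. Its *output* is the family of vectors $v=(v_b)_{b\in B}$ given by
$$v_b(\theta)=\mathbb E_\theta\big[\beta^N\mathbf 1\{\mathbf b=b\}\big],\qquad \beta^\infty=0 .$$
Let $\mathcal V_\beta(P,B)$ be the set of outputs.

**Definition 2.** The source $P$ *$\beta$-simulates* $Q$ if $(\beta q_y)_{y\in Y}\in\mathcal V_\beta(P,Y)$.

A *stopping problem* consists of a prior $\mu$ and finitely many terminal payoff vectors $w_b\in\mathbb R^\Theta$. Its value under $P$ is the maximum of $\sum_\theta\mu(\theta)\mathbb E_\theta[\beta^Nw_{\mathbf b}(\theta)]$ over all rules. The value is nonnegative, since never stopping is allowed.

**Theorem 1.** *Suppose that some control is idle for $f$. The following are equivalent.*

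1. *The experiment $f$ is more valuable than $g$ at $\beta$.*
2. *For every $k$, every stopping problem has at least as high a value under $P^k$ as under $Q^k$.*
3. *For every $k$ and every $\varphi\in\mathcal C$, if $\varphi\ge\beta P^k\varphi$, then $\varphi\ge\beta Q^k\varphi$.*
4. *For every $k$, $P^k$ $\beta$-simulates $Q^k$.*

*Without an idle control, (2), (3) and (4) remain equivalent and imply (1).*

Statement (4) asks for one rule per control, and these rules serve for every problem and every strategy. The decision-maker holds his decision fixed while a rule runs, so the right source keeps being sampled. Because $\mathbb E_\theta\beta^N=\beta$ in *every* state, that decision receives its original weight in every state. Conversely, if simulation fails, a separating hyperplane defines a stopping problem in which $Q^k$ is better, and the idle control turns it into a bandit problem.

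Taking a single control shows that $\beta$-simulation implies $\delta$-sufficiency. The converse fails, so $\delta$-sufficiency control by control does not rank experiments in bandit problems.

**Example.** Let $\Theta=\{0,1\}$ and $\beta=0.9$. The source $P$ reveals the state with probability $0.05$ and is otherwise blank. The source $Q$ matches the state with probability $0.55$.

The mixture for $P$ reveals the state with probability $9/29$. It is therefore sufficient for any two-state experiment whose distributions are at total variation distance at most $9/29$. For $Q^{\otimes t}$, the Hellinger bound on this distance is $\sqrt{1-0.99^t}\le0.1\sqrt t$. By Jensen's inequality, the distance for the mixture is at most $0.3<9/29$, so $\delta$-sufficiency holds.

Now take $\varphi(z)=|z(0)-z(1)|+0.45\,(z(0)+z(1))$. Then $\varphi\ge\beta P\varphi$, but at the uniform prior $\varphi=0.45<0.495=\beta Q\varphi$. Thus (3) fails.

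### 4.2 A First Application: Bernoulli Sources

Let $\Theta=X=\{0,1\}$, and let $P$ match the state with probability $\pi\in(1/2,1)$. Put
$$\ell=\frac{\pi}{1-\pi},\qquad \omega=\frac{1+\sqrt{1-4\beta^2\pi(1-\pi)}}{2\beta(1-\pi)} .$$
The number $\omega$ is the larger root of $\beta[(1-\pi)\omega+\pi/\omega]=1$, and $\omega>\ell$. Let $\psi:(0,\infty)\to(0,\infty)$ be the piecewise affine function through the points $(\ell^j,\omega^j)$, $j\in\mathbb Z$.

**Theorem 2.** *The Bernoulli source $P$ $\beta$-simulates a full-support source $Q$ if, and only if,*
$$\beta\sum_yQ(y|0)\,\psi\!\left(\frac{Q(y|1)}{Q(y|0)}\right)\le1\qquad\text{and}\qquad\beta\sum_yQ(y|1)\,\psi\!\left(\frac{Q(y|0)}{Q(y|1)}\right)\le1 .$$

Full support is no real restriction, since $P$ can never produce a report that excludes a state. The number of signals of $Q$ is arbitrary.

**Introductory example revisited.** Let $Q$ be blank with probability $1-\varepsilon$, and otherwise a symmetric binary signal with likelihood ratio $\ell^d$, where $d\ge1$ is an integer. Both inequalities become
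$$\varepsilon\left(\frac{\omega^d+(\ell/\omega)^d}{1+\ell^d}-1\right)\le\frac{1-\beta}{\beta}.$$
Since $\omega+\ell/\omega=(1+\ell)/\beta$, for $d=2$ this reads
$$\varepsilon\le\big(\pi^2+(1-\pi)^2\big)\frac{\beta}{1+\beta}.$$
With $\pi=3/4$ and $\varepsilon=1/4$, we conclude that $f$ is more valuable than $g$ if, and only if, $\beta\ge2/3$.

### 4.3 Discount Factors

For nonstationary experiments, Renou and Venel (2024, Section 4.5) show that a ranking can reverse twice as patience grows. In our setting, the threshold form of the example is general.

**Theorem 3.** *Let $P$ and $Q$ be any two sources.*

1. *There is $\beta^*\in[0,1]$ such that, for $\beta\in(0,1)$, $P$ $\beta$-simulates $Q$ if, and only if, $\beta\ge\beta^*$.*
2. *$\beta^*=0$ if, and only if, $P$ is sufficient for $Q$.*
3. *If $\beta^*<1$, some rule for $P$ has $\mathbb E_\theta N=1$ and a report with law $Q(\cdot|\theta)$, for all $\theta$. Conversely, if $P$ is regular and some rule has $\mathbb E_\theta N<1$ and a report with law $Q(\cdot|\theta)$ for all $\theta$, then $\beta^*<1$.*

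Thus, if $f$ has an idle control and is more valuable than $g$ at $\beta$, it remains so for all more patient decision-makers. The reason is that a patient decision-maker behaves like a less patient one whose flow payoff includes a share of his own value function. That function is convex in beliefs, so the ranking applies to it.

Even for $\beta$ near one, the order differs from Kullback–Leibler dominance. Write $z^\alpha=\prod_\theta z(\theta)^{\alpha(\theta)}$, with $0^0=1$, and $H_P(\alpha)=\sum_xp_x^\alpha$. We show in Appendix A.1 that $\beta$-simulation implies
$$H_P(\alpha)\le H_Q(\alpha)\qquad\text{for all }\alpha\in\Delta(\Theta).\tag{1}$$
Consider the example of Li and Liu (2026, Section 2). The source $P$ is blank with probability $0.9$ and otherwise has accuracy $0.999$, while $Q$ has accuracy $0.75$. Their Kullback–Leibler divergences are about $0.69$ and $0.55$ in both directions, so $P$ dominates in the sense of Li and Liu. But $H_P(\frac12,\frac12)>0.9>H_Q(\frac12,\frac12)$, so $P$ does not $\beta$-simulate $Q$ for any $\beta$.

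### 4.4 A Second Application: Rare Reports and Option Values

We return to any number of states and describe the outputs of a regular source approximately. Let $\mathcal A$ be the set of $\alpha\in\mathbb R^\Theta$ whose coordinates sum to one, with exactly one of them positive. On $\mathcal A$, $\log H_P$ is, up to normalization, a multivariate Rényi divergence (Farooq et al., 2024). Define
$$S_\beta(P)=\{\alpha\in\mathcal A:\ \beta H_P(\alpha)\le1\}.$$
For a finite family $v$ of strictly positive vectors, put $H_v(\alpha)=\sum_bv_b^\alpha$.

**Theorem 4.** *Let $P$ be regular and $0<\beta'<\beta$. There is $c>0$, depending only on $(P,\beta,\beta')$, such that for every finite family $v=(v_b)_{b\in B}$ of strictly positive vectors:*

1. *if $v\in\mathcal V_\beta(P,B)$, then $H_v\le1$ on $S_\beta(P)$;*
2. *if $H_v\le c$ on $S_{\beta'}(P)$, then $v\in\mathcal V_\beta(P,B)$.*

*With two states, one may take $\beta'=\beta$.*

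The constant depends neither on the number of reports nor on their precision. This uniformity has two consequences. The first extends the introductory example.

**Corollary 1.** *Let $P$ be regular and let $R$ be a full-support source. Let $Q_{m,\varepsilon}$ deliver $m$ independent draws from $R$ with probability $\varepsilon$, and a blank otherwise. If $\varepsilon_m$ is the largest $\varepsilon$ for which $P$ $\beta$-simulates $Q_{m,\varepsilon}$, then*
$$\lim_{m\to\infty}-\frac1m\log\varepsilon_m=\max_{\alpha\in S_\beta(P)}\log H_R(\alpha).$$

The second weakens statement (2) of Theorem 1. Say that $P$ *secures a fraction* of $Q$ if, for some $c>0$, the value of every stopping problem under $P$ is at least $c$ times its value under $Q$.

**Corollary 2.** *Let $P$ and $Q$ be regular, and let $\Gamma=\{\alpha\in\mathcal A:\beta H_P(\alpha)=1\}$. For $P$ to secure a fraction of $Q$, it is necessary that $H_P\ge H_Q$ on $\Gamma$, and sufficient that $H_P>H_Q$ on $\Gamma$. With two states, the weak inequality is necessary and sufficient.*

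With two states, $\Gamma$ has two points. The criterion then compares one Rényi divergence in each direction, at an order that falls from $\infty$ to $1$ as $\beta$ rises from $0$ to $1$. Order $\infty$ gives the extreme likelihood ratios, which govern the order of Kim and Obara (2026). Order $1$ gives the Kullback–Leibler divergences of Li and Liu (2026).

### 4.5 Other Control Maps

**Proposition 1.** *Suppose that some control is idle for both $f$ and $g$. Enlarge the class of problems by allowing either deterministic control maps that depend on the date, or random maps $\kappa:A\to\Delta(K)$ whose realizations are observed. In either case, $f$ is more valuable than $g$ at $\beta$ if, and only if, $P^k$ is sufficient for $Q^k$ for every $k$.*

A date-dependent map can allow a single draw. A lottery with the idle control slows down the arrival of signals, which amounts to lowering $\beta$. Either device makes knowledge of the discount factor useless for the comparison.

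## 5 Related Literature and Discussion

Renou and Venel (2024) mention restrictions on control maps as a direction for research, with monotone maps as their example. To our knowledge, the stationary case has not been characterized, and neither has the comparison of sources in all stopping problems at a fixed discount factor. Greenshtein (1996) compares dynamic experiments for arbitrary intertemporal payoffs. His garblings respect calendar time, whereas our rules exploit the stationarity of payoffs to rescale it. Lehrer and Wang (2023) derive consequences of Blackwell sufficiency in a discounted stopping problem.

Greenshtein and Torgersen (1997) relate the informativeness of sequential experiments to their expected sample size, the quantity that appears in Theorem 3(3). Exact simulation from a random number of draws is also the subject of Bernoulli factories (Keane and O'Brien, 1994). Li and Liu (2026) prove that any stopping policy for one source can be reproduced from another, with expected sample sizes converted at Kullback–Leibler rates. Theorem 4 is a counterpart at a fixed discount factor. Kim and Obara (2026) consider stopping with a changing state and a distant deadline. They also study fractional guarantees in static problems, of which Corollary 2 is a dynamic analogue.

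Rényi divergences govern comparisons of large samples of fixed size, where all orders matter (Mu et al., 2021; Farooq et al., 2024). Clerico et al. (2026) obtain a Rényi divergence of order above one in sequential tests whose rejection time is exponentially discounted.

Several of our tools are classical. The equivalence of (3) and (4) in Theorem 1 combines Blackwell's separation argument with the duality between stopping distributions and excessive functions (Rost, 1971). The proof of Theorem 2 is a Skorokhod embedding by potentials. Morris and Strack (2019) use embeddings to describe the experiments obtainable by stopping a diffusion. Theorem 3(1) rests on the resolvent identity, and Theorem 4 on Cramér's change of measure.

We do not have an exact closed-form criterion for general sources. Without an idle control, we have shown only that simulation is sufficient.

## Appendix A: Proofs

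### A.1 Preliminaries

For a rule, let $s(h,b)$ be the probability of stopping at $h$ and reporting $b$, given that the draws begin with $h$. Put
$$\bar s(h)=1-\sum_{h'\text{ prefix of }h}\ \sum_bs(h',b),$$
where prefixes include $\emptyset$ and $h$. Rules correspond to the arrays $s\ge0$ with $\bar s\ge0$, and the output is
$$v_b=\sum_h\beta^{|h|}s(h,b)\,p_h .$$
These arrays form a convex set that is compact in the product topology. The output is linear in $s$ and jointly continuous in $(s,\beta)$. Hence $\mathcal V_\beta(P,B)$ is convex and compact, and it contains $0$.

For $V\in\mathcal C$ and any rule,
$$V(z)=\sum_{h,b}\beta^{|h|}s(h,b)V(zp_h)+\sum_h\beta^{|h|}\bar s(h)\,(V-\beta PV)(zp_h).\tag{2}$$
Indeed, the series converge absolutely because $\sum_{|h|=t}p_h=\mathbf 1$. They telescope because $\bar s(hx)+\sum_bs(hx,b)=\bar s(h)$ and $\bar s(\emptyset)+\sum_bs(\emptyset,b)=1$.

If the rule has output $(\beta q_y)_y$, applying (2) to the coordinate functions gives
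$$\sum_h\beta^{|h|}\bar s(h)\,p_h=\mathbf 1.\tag{3}$$

**Lemma 1.** *Suppose that $P$ $\beta$-simulates $Q$. If $U,V\in\mathcal C$ and $V\ge U+\beta PV$, then $V\ge U+\beta QV$.*

*Proof.* Functions in $\mathcal C$ are homogeneous and, by continuity, countably subadditive. Apply (2) to the simulating rule. The first sum is at least $\sum_yV(\beta zq_y)=\beta QV(z)$. The second is at least $\sum_h\beta^{|h|}\bar s(h)U(zp_h)$, which is at least $U(z)$ by (3). ∎

To obtain (1), take $V(z)=-z^\alpha$ with $\alpha\in\Delta(\Theta)$. Then $V\in\mathcal C$, $PV=H_P(\alpha)V$ and $H_P(\alpha)\le1$. Lemma 1 with $U=(1-\beta H_P(\alpha))V$, evaluated at $z=\mathbf 1$, gives $H_P(\alpha)\le H_Q(\alpha)$.

**Lemma 2.** *Let $P$ have full support. Let $\varphi\ge0$ be convex and positively homogeneous on $(0,\infty)^\Theta$, with $\varphi\ge\beta P\varphi$. Every output $v$ with strictly positive components satisfies $\sum_b\varphi(v_b)\le\varphi(\mathbf 1)$.*

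*Proof.* Induction on $T$ gives
$$\sum_{|h|\le T}\sum_b\beta^{|h|}s(h,b)\varphi(p_h)+\sum_{|h|=T}\beta^T\bar s(h)\varphi(p_h)\le\varphi(\mathbf 1).$$
Drop the second sum, use subadditivity in the first, and let $T\to\infty$. The conclusion follows because $\varphi$ is continuous at each $v_b$. ∎

### A.2 Proof of Theorem 1

Fix a bandit problem. The state-contingent payoff vectors attainable under $f$ form a compact convex set $W_f$. The value $V_f(z)=\max_{w\in W_f}z\cdot w$ belongs to $\mathcal C$. It is the fixed point of the monotone contraction
$$T_f\varphi(z)=\max_{a}\big\{(1-\beta)\,z\cdot u(a,\cdot)+\beta P^{\kappa(a)}\varphi(z)\big\}.$$
In particular, $\varphi\ge T_f\varphi$ implies $\varphi\ge V_f$. The same holds for $g$. By separation, $W_g\subseteq W_f-\mathbb R_+^\Theta$ if, and only if, $V_f\ge V_g$. So statement (1) says that $V_f\ge V_g$ in every bandit problem.

For terminal payoffs $(w_b)_{b\in B}$, the value of the stopping problem under a source $P$ is
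$$\varphi_P(z)=\max_{v\in\mathcal V_\beta(P,B)}\sum_bz\cdot(w_bv_b).$$
This function belongs to $\mathcal C$. One may stop at once, or draw once and then proceed optimally, so
$$\varphi_P(z)\ge z\cdot w_b\ \text{ for all }b,\qquad \varphi_P\ge\beta P\varphi_P.\tag{4}$$

We now prove the implications between the four statements, writing $P,Q$ for $P^k,Q^k$.

*Statement (4) implies statements (3) and (1).* The first implication is Lemma 1 with $U=0$. For the second, apply Lemma 1, for each decision $a$, to $V=V_f$ and $U(z)=(1-\beta)\,z\cdot u(a,\cdot)$. This gives $V_f\ge T_gV_f$, hence $V_f\ge V_g$.

*Statement (3) implies statement (2).* The inequalities (4) give $\varphi_P\ge\beta Q\varphi_P$. Apply identity (2) to $V=\varphi_P$ and to any rule for $Q$, with output $v$. The second sum is nonnegative, and the first is at least $\sum_bz\cdot(w_bv_b)$. Hence $\varphi_P\ge\varphi_Q$.

*Each of statements (1) and (2) implies statement (4).* Suppose that simulation fails for some $k$. Strict separation gives vectors $(w_y)_{y\in Y}$ such that, in the stopping problem with these terminal payoffs,
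$$\beta\sum_yw_y\cdot q_y>\varphi_P(\mathbf 1).$$
Drawing once from $Q$ attains the left-hand side. So statement (2) fails at the uniform prior.

Next, let $A$ consist of $Y$ and one more decision, "wait." Decision $y$ pays $w_y$ and triggers the idle control. Waiting pays zero and triggers $k$. The idle source leaves every function in $\mathcal C$ unchanged, so the inequalities (4) give $\varphi_P\ge T_f\varphi_P$. Hence $V_f\le\varphi_P$. Under $g$, waiting once and then playing the observed signal forever shows that $V_g(\mathbf 1)\ge\beta\sum_yw_y\cdot q_y$. So statement (1) fails. Only this last step used the idle control. ∎

### A.3 Proof of Theorem 2

The function $\psi$ is convex, because it interpolates a power function with exponent $\log\omega/\log\ell>1$. It also satisfies $\psi(\ell r)=\omega\psi(r)$. Hence
$$\varphi_+(z)=z(0)\,\psi\!\left(\frac{z(1)}{z(0)}\right)\qquad\text{and}\qquad\varphi_-(z)=z(1)\,\psi\!\left(\frac{z(0)}{z(1)}\right)$$
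are convex and homogeneous, with $\varphi_\pm=\beta P\varphi_\pm$ and $\varphi_\pm(\mathbf 1)=1$. Necessity follows from Lemma 2.

For sufficiency, put $e_j=(1,\ell^j)$, $\omega_+=\omega>1$ and $\omega_-=\ell/\omega<1$. Then $\varphi_\pm(e_j)=\omega_\pm^j$, and $\omega_\pm$ are the two roots of the equation defining $\omega$. Write
$$\beta q_y=\sum_j\nu(j,y)\,e_j,$$
where $\nu(\cdot,y)\ge0$ is supported on two consecutive integers, and let $\nu(j)=\sum_y\nu(j,y)$. Both $\varphi_\pm$ are linear on the cone spanned by $e_j$ and $e_{j+1}$. The two assumed inequalities therefore read
$$\sum_j\nu(j)\,\omega_\pm^j\le1.\tag{5}$$

Call the number of ones minus the number of zeros in $h$ the *position* of $h$. In state $0$, the position is a random walk, and one step transforms a measure $m$ on $\mathbb Z$ into
$$(\Pi m)(j)=(1-\pi)m(j-1)+\pi m(j+1).$$
Define
$$G(j)=\frac{\min(\omega_+^{-j},\omega_-^{-j})}{\beta\pi(1/\omega_--1/\omega_+)},\qquad m(j)=G(j)-\sum_i\nu(i)G(j-i).$$
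Both sequences are summable. Substitution shows that $G=\delta_0+\beta\Pi G$, where $\delta_0$ is the unit mass at zero. Consequently,
$$m+\nu=\delta_0+\beta\Pi m.\tag{6}$$
By (5), the sum $\sum_i\nu(i)\min(\omega_+^{i-j},\omega_-^{i-j})$ is at most $\omega_+^{-j}$ and at most $\omega_-^{-j}$. Hence $m\ge0$.

Consider the rule that, at position $j$, stops and reports $y$ with probability $\nu(j,y)/(m(j)+\nu(j))$, with $0/0=0$. Let $\chi(j)$ be its probability of continuing. In state $0$, the discounted number of visits to each position solves $\eta=\delta_0+\beta\Pi(\chi\eta)$. The right-hand side is a contraction on summable sequences, so (6) gives $\eta=m+\nu$.

The discounted probability, in state $0$, of stopping at $j$ with report $y$ is thus $\nu(j,y)$. Since $p_h=p_h(0)e_j$ whenever $h$ has position $j$, the output is $\sum_j\nu(j,y)e_j=\beta q_y$. ∎

### A.4 Proof of Theorem 3

*Part 1.* Suppose that $P$ $\beta$-simulates $Q$, and let $\beta<\hat\beta<1$. If $\varphi\in\mathcal C$ satisfies $\varphi\ge\hat\beta P\varphi$, then
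$$\varphi\ge(1-\beta/\hat\beta)\,\varphi+\beta P\varphi .$$
Lemma 1 gives the same inequality for $Q$, that is, $\varphi\ge\hat\beta Q\varphi$. By Theorem 1, $P$ $\hat\beta$-simulates $Q$. The set of such discount factors is closed in $(0,1)$, by compactness of the set of rules and joint continuity of the output.

*Part 2.* A garbling is a rule with $N=1$, which proves the "if" part. Conversely, take $\beta_i\to0$ and simulating rules $s_i$. We have $s_i(\emptyset,y)\le\beta_i$, and histories of length at least two contribute at most $\beta_i^2$ to each coordinate of the output. Along a subsequence, $s_i(\emptyset,y)/\beta_i\to r_y$ and $s_i(x,y)\to s(x,y)$. Dividing the output by $\beta_i$ gives
$$q_y=r_y\mathbf 1+\sum_xs(x,y)p_x .$$
Write $r_y=r\lambda(y)$ with $r\ge0$ and $\lambda\in\Delta(Y)$, and put $\chi(x)=1-\sum_ys(x,y)\ge0$. Summing over $y$ gives $r\mathbf 1=\sum_x\chi(x)p_x$. Hence $\gamma(y|x)=s(x,y)+\chi(x)\lambda(y)$ garbles $P$ into $Q$.

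*Part 3.* Take a rule that $\beta$-simulates $Q$. Just before each draw, with probability $1-\beta$, discard the record and restart the rule. An attempt ends with report $y$ with probability $\beta Q(y|\theta)$. By (3), it uses $\sum_h\beta^{|h|+1}\bar s(h)p_h(\theta)=\beta$ draws on average. The number of attempts is geometric with mean $1/\beta$. So the final report has law $Q(\cdot|\theta)$ and, by Wald's identity, the expected number of draws is one.

For the converse, take the given rule and delete any $y$ with $q_y=0$. The remaining $q_y$ are strictly positive, because $P$ has full support. Put $\epsilon=1-\beta\le1/2$. The output of the rule is $v^\beta=q-\epsilon t^\beta$, where
$$t^\beta_y(\theta)=\mathbb E_\theta\!\left[\frac{1-\beta^N}{1-\beta}\mathbf 1\{\mathbf y=y\}\right]\longrightarrow t_y(\theta):=\mathbb E_\theta[N\mathbf 1\{\mathbf y=y\}]\quad\text{as }\beta\to1 .$$
We have
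$$\beta q=(1-2\epsilon)v^\beta+2\epsilon z^\beta,\qquad z^\beta:=\tfrac12\big(q+(1-2\epsilon)t^\beta\big).$$
By convexity, it suffices to show that $z^\beta\in\mathcal V_\beta(P,Y)$ for $\beta$ near one.

Let $Z$ be the polytope of nonnegative families $(z_y)$ with $\sum_yz_y\le\mathbf 1$. Since $\mathbb E_\theta N<1$, the limit $(q+t)/2$ of $z^\beta$ is interior to $Z$. A vertex of $Z$ assigns to each state one report or none. As $\beta\to1$, it is approached by outputs: take a large sample, estimate the state consistently, and make the assigned report or never stop. Thus the compact convex sets $\mathcal V_\beta(P,Y)\subseteq Z$ converge to $Z$ in Hausdorff distance. By separation, they eventually contain a fixed neighborhood of $(q+t)/2$, and hence $z^\beta$. ∎

### A.5 Proof of Theorem 4

Fix $\theta$. Parametrize the points of $\mathcal A$ whose positive coordinate is $\theta$ by $\zeta\in\mathbb R_+^{n-1}$, where $\zeta_j=-\alpha(j)$ for $j\ne\theta$. Then
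$$z^\alpha=z(\theta)\prod_{j\neq\theta}\big(z(j)/z(\theta)\big)^{-\zeta_j}$$
is the perspective of a convex function, hence convex. Applying $P$ multiplies it by $H_P(\alpha)$. Part 1 follows from Lemma 2.

For part 2, let $\xi(x)=(\log[P(x|\theta)/P(x|j)])_{j\ne\theta}$, and let $\Xi_T$ be the sum of $\xi$ over the first $T$ draws. Put
$$\Lambda(\zeta)=\log\mathbb E_\theta e^{\zeta\cdot\xi}=\log H_P(\alpha),\qquad r=-\log\beta,\qquad D=\{\zeta\ge0:\Lambda(\zeta)\le r\}.$$
By regularity, all coordinates of $\mathbb E_\theta\xi$ are positive. Since $\Lambda(\zeta)\ge\zeta\cdot\mathbb E_\theta\xi$, the function $H_P$ tends to infinity at infinity in $\mathcal A$. In particular, $D$ and $S_\beta(P)$ are compact. Constants below depend only on $(P,\beta,\beta')$.

**Step 1.** *There are a constant $C$ and a finite set $F_\theta$ of vectors $\zeta$, all corresponding to points of $S_{\beta'}(P)$, with the following property. For every $L\in\mathbb R^{n-1}$, some rule stops only when $\Xi_N\ge L$ and satisfies*
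$$1/\mathbb E_\theta\beta^N\le C\max_{\zeta\in F_\theta}e^{\zeta\cdot L}.\tag{7}$$

Let $M=\max_{\zeta\in D}\zeta\cdot L\ge0$. We first construct a rule with
$$\mathbb E_\theta\beta^N\ge\exp\big(-M-C_0(1+\sqrt M)\big).\tag{8}$$
If $L\le0$, stop at once. Otherwise, let $\zeta$ attain $M$. As $\Lambda(0)<r$, there is a Kuhn–Tucker multiplier $t\ge0$ with
$$L\le t\nabla\Lambda(\zeta),\qquad M=t\,\zeta\cdot\nabla\Lambda(\zeta),\qquad t\,(\Lambda(\zeta)-r)=0 .$$
Some coordinate of $L$ is positive, so $t>0$ and $\Lambda(\zeta)=r$. Convexity gives $\zeta\cdot\nabla\Lambda(\zeta)\ge r$, hence $t\le M/r$.

Under the tilted law $\tilde P(x)=\beta e^{\zeta\cdot\xi(x)}P(x|\theta)$, the vector $\xi$ has mean $\nabla\Lambda(\zeta)$. Let $T=\lceil t\rceil$. Since $\xi$ is bounded, Chebyshev's inequality gives a constant $C_1$ such that the event
$$E=\big\{\|\Xi_T-t\nabla\Lambda(\zeta)\|_\infty\le C_1(1+\sqrt t)\big\}$$
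has tilted probability at least $1/2$. Since $D$ is bounded,
$$\beta^T\,\mathbb P_\theta(E)=\tilde{\mathbb E}\big[e^{-\zeta\cdot\Xi_T}\mathbf 1_E\big]\ge\tfrac12\exp\big(-M-C_2(1+\sqrt t)\big).$$

By the law of large numbers, there is a fixed history $h_0$ along which every coordinate of $\xi$ sums to at least one. Stop if $E$ occurs and the next draws form $\lceil C_1(1+\sqrt t)\rceil$ copies of $h_0$. Otherwise never stop. On stopping, $\Xi_N\ge t\nabla\Lambda(\zeta)\ge L$. Each copy multiplies the discounted probability by the constant $\beta^{|h_0|}p_{h_0}(\theta)$. This proves (8).

For any $\eta>0$, we have $M+C_0(1+\sqrt M)\le(1+\eta)M+C_\eta$. Divide $\mathbb R_+^{n-1}$ into cubes of side $\eta$, and let $F_\theta$ consist of the vertices of the cubes that meet $(1+\eta)D$. Then $(1+\eta)M\le\max_{\zeta\in F_\theta}\zeta\cdot L$. For $\eta$ small, continuity gives $\Lambda\le-\log\beta'$ on $F_\theta$. This proves (7).

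With two states, $D=[0,\zeta]$ for some $\zeta>0$, and we may take $F_\theta=\{0,\zeta\}$, so that $\beta'=\beta$ is allowed. Indeed, for $L>0$, stop at the first time that $\Xi_N\ge L$. The tilted drift is positive, so $\mathbb E_\theta\beta^N=\tilde{\mathbb E}e^{-\zeta\Xi_N}\ge e^{-\zeta(L+\max\xi)}$.

**Step 2.** Let $\mathcal V^1\subseteq\mathbb R^\Theta_+$ be the set of outputs of rules with a single report, and let
$$J(z)=\inf\{a>0:z\in a\mathcal V^1\}.$$
The function $J$ is homogeneous and subadditive. Let $F\subseteq S_{\beta'}(P)$ collect the points given by all the sets $F_\theta$. We claim that
$$J(z)\le C'\sum_{\alpha\in F}z^\alpha\qquad\text{for all strictly positive }z.\tag{9}$$

For each $\theta$, apply Step 1 with $L_j=\log(2n\,z(\theta)/z(j))$. The output $d$ of that rule satisfies $d(j)\le e^{-L_j}d(\theta)$ for $j\ne\theta$. Hence the vector $z^{(\theta)}=(z(\theta)/d(\theta))\,d$ satisfies
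$$z^{(\theta)}(\theta)=z(\theta),\qquad z^{(\theta)}(j)\le\frac{z(j)}{2n}\ \ (j\neq\theta),\qquad J(z^{(\theta)})\le\frac{z(\theta)}{d(\theta)}\le C''\sum_{\alpha\in F}z^\alpha .$$
The equation $z=\sum_\theta\lambda_\theta z^{(\theta)}$ reads
$$\lambda_j=1-\sum_{\theta\ne j}\lambda_\theta\,z^{(\theta)}(j)/z(j),\qquad j\in\Theta .$$
The right-hand side is a contraction of $[0,1]^\Theta$ into itself, so there is a solution in that cube. Subadditivity gives (9).

**Step 3.** Let $c=1/(C'|F|)$. If $H_v\le c$ on $S_{\beta'}(P)$, then (9) gives $\sum_bJ(v_b)\le1$. Select $b$ at the outset with probability $J(v_b)$, and run a rule with the single report $b$ and output $v_b/J(v_b)$. With the remaining probability, never stop. The output is $v$. ∎

### A.6 Proofs of Corollaries 1 and 2

We use twice that the compact sets $S_{\beta'}(P)$ decrease to $S_\beta(P)$ as $\beta'\uparrow\beta$.

*Corollary 1.* Put $h(\beta)=\max_{S_\beta(P)}H_R\ge1$. Theorem 4(1) gives $\beta\varepsilon_mh(\beta)^m\le1$.

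For the other direction, fix $\beta'<\beta$ and let $\rho=\min(c,\beta)\,h(\beta')^{-m}$. By Theorem 4(2), some rule has output $\rho R^{\otimes m}$. Run it with probability $a=(1-\beta)/(1-\rho)\le1$, and otherwise report a blank at once. Since $1-a+a\rho=\beta$, this $\beta$-simulates $Q_{m,\varepsilon}$ with $\varepsilon=a\rho/\beta\ge(1-\beta)\rho$. Take logarithms, let $m\to\infty$, and then let $\beta'\uparrow\beta$. ∎

*Corollary 2.* If $P$ secures the fraction $c$ of $Q$, separation gives $c\,\mathcal V_\beta(Q,B)\subseteq\mathcal V_\beta(P,B)$ for every $B$. Apply Theorem 4(1) to $c\beta^mQ^{\otimes m}$. This gives $c\,(\beta H_Q)^m\le1$ on $\Gamma$ for all $m$, so $H_Q\le1/\beta=H_P$ there.

Conversely, suppose that $H_Q<H_P$ on $\Gamma$. Every point of $S_\beta(P)$ lies on a segment from a unit vector to a point of $\Gamma$. The function $H_Q$ is convex and equals one at the unit vectors, so $\beta H_Q<1$ on $S_\beta(P)$. By compactness, $S_{\beta'}(P)\subseteq S_\beta(Q)$ for some $\beta'<\beta$. With two states, the weak inequality gives this inclusion with $\beta'=\beta$.

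Let $v$ be any output of $Q$, and delete its zero components. The others are strictly positive. Theorem 4(1) for $Q$ gives $H_v\le1$ on $S_{\beta'}(P)$. By Theorem 4(2), $cv$ is an output of $P$. The comparison of values follows. ∎

### A.7 Proof of Proposition 1

If each $P^k$ is sufficient for $Q^k$, garbling each signal on arrival reproduces any strategy for $g$. For the converse, fix $k$.

With date-dependent maps, let every decision trigger $k$ in the first period and the idle control afterwards. If $U$ is the value function of the static problem $(A,u)$, the values under $f$ and $g$ are $(1-\beta)U+\beta P^kU$ and $(1-\beta)U+\beta Q^kU$. Blackwell's theorem applies.

With random maps, treat the lottery that selects $k$ with probability $\varepsilon$, and the idle control otherwise, as a new control. It maps $\varphi$ to $(1-\varepsilon)\varphi+\varepsilon P^k\varphi$ under $f$, and similarly under $g$. Statement (3) of Theorem 1 for this control is statement (3) for $(P^k,Q^k)$ at the discount factor $\beta\varepsilon/(1-\beta+\beta\varepsilon)$. Let $\varepsilon\to0$ and apply Theorem 3. ∎

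## References

Blackwell, D. (1951): "Comparison of experiments," *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 93–102.

Blackwell, D. (1953): "Equivalent comparisons of experiments," *Annals of Mathematical Statistics*, 24, 265–272.

Clerico, E., T. Wegel, I. Azangulov, and P. Rebeschini (2026): "Time-sensitive anytime-valid testing," arXiv:2605.06521.

Farooq, M. U., T. Fritz, E. Haapasalo, and M. Tomamichel (2024): "Matrix majorization in large samples," *IEEE Transactions on Information Theory*, 70; arXiv:2301.07353.

Greenshtein, E. (1996): "Comparison of sequential experiments," *Annals of Statistics*, 24, 436–448.

Greenshtein, E., and E. Torgersen (1997): "Statistical information and expected number of observations for sequential experiments," *Journal of Statistical Planning and Inference*, 59.

Keane, M. S., and G. L. O'Brien (1994): "A Bernoulli factory," *ACM Transactions on Modeling and Computer Simulation*, 4, 213–219.

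Kim, D., and I. Obara (2026): "Weighted garbling," arXiv:2410.21694.

Lehrer, E., and T. Wang (2023): "The value of information in stopping problems," *Economic Theory*.

Li, Z., and T. Liu (2026): "Ranking experiments under sequential sampling," arXiv:2608.19897.

Morris, S., and P. Strack (2019): "The Wald problem and the relation of sequential sampling and ex-ante information costs," working paper.

Mu, X., L. Pomatto, P. Strack, and O. Tamuz (2021): "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica*, 89, 475–506.

Renou, L., and X. Venel (2024): "Comparing experiments in discounted problems," arXiv:2405.16458.

Rost, H. (1971): "The stopping distributions of a Markov process," *Inventiones Mathematicae*, 14, 1–16.

Rothschild, M. (1974): "A two-armed bandit theory of market pricing," *Journal of Economic Theory*, 9, 185–202.

Whitmeyer, M., and C. Williams (2024): "Comparisons of sequential experiments for additively separable problems," arXiv:2405.13709.
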